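# The Exact Sample Complexity of Uniform Signal Recovery in Nonlinear Generative Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonlinear generative compressed sensing (GCS), a signal $x^*$ in the range of an $L$-Lipschitz map $G:\mathbb B_2^k(r)\to\mathbb R^n$ is observed through $y_i=f_i(a_i^\top x^*)$. Chen, Scarlett, Ng and Liu showed that generalized Lasso recovers all such signals to accuracy $\epsilon$ from one draw of $\tilde O(k/\epsilon^2)$ Gaussian measurements. We determine the leading term of the worst-case sample complexity. For unit-norm signals, recovered up to sign, it is
$$\frac{8+o(1)}{\mathcal I}\cdot\frac{k\log(Lr/\epsilon)}{\epsilon^2}\qquad(\epsilon\to0),$$
where $\mathcal I\in(0,\infty)$ is the Fisher information of the link. One decoder attains this without knowing the link. It needs only a weak averaged continuity condition, so even links, dense jumps and noise without moments are allowed. Below the threshold, every decoder fails with probability tending to one on some generative model. We also find the exact constant for generalized Lasso, which is at least twice the optimal one and can be arbitrarily larger. Uniform recovery needs exactly four times as many measurements as recovery of a fixed signal.

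## 1 Introduction

A guarantee in compressed sensing (CS) is *uniform* if one draw of the sensing ensemble serves every admissible signal, including signals chosen after the draw. It is *non-uniform* if the signal must be fixed first. In generative compressed sensing [2], the admissible signals are the outputs of a generative model.

Chen, Scarlett, Ng and Liu [1] proved a uniform guarantee for nonlinear GCS that matches the non-uniform rate up to logarithmic factors. Their theorem does not identify the correct dependence on the link, the best decoder, or the actual cost of uniformity. We address these questions.

**Problem:** Let $\mathcal K=G(\mathbb B_2^k(r))$ with $G$ being $L$-Lipschitz, and draw $(a_i,f_i)_{i=1}^m$ once. What is the smallest $m$ for which some decoder recovers every $x^*\in\mathcal K$ to accuracy $\epsilon$ from $y_i=f_i(a_i^\top x^*)$?

### 1.1 Related Work

**Nonlinear CS:** Plan and Vershynin [3] analyzed generalized Lasso for a fixed signal, and exact asymptotics for that setting appear in [4]. Genzel and Stollenwerk [5] gave uniform guarantees. Abdalla, Balan and Chen [6] recently improved these for convex and conic constraints. For piecewise Lipschitz links with separated jumps and sub-Gaussian residuals, they show that uniform sparse recovery loses at most logarithmic factors, and only a constant factor for the sign link. Chen and Maleki [7] treat model error for three specific links. These uniform bounds have unspecified constants.

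**Nonlinear GCS:** The closest result is [1, Theorem 1], which extends [9]. It estimates a multiple $Tx^*$ from $m\gtrsim A_g^2k\mathscr L/\epsilon^2$ samples. Here $A_g$ is a sub-Gaussian norm and $\mathscr L$ contains both $\log L$ and $\log n$. On the sphere $T$ is the linear coefficient of the link, so even links are not covered. Such links were studied for a fixed signal in [10]. Order-wise lower bounds for linear GCS are given in [12, 13]. For known noiseless quantizers, faster rates of order $k/\epsilon$ are available [8, 11], and we do not improve those.

**Tools:** Our definition of Fisher information follows Huber [14], and adaptation to an unknown score is a classical theme [15]. Our regularity condition is an averaged modulus of continuity [19]. Jung's theorem was used to obtain sharp estimation constants in [16]. Our converse uses soft covering [17]. Its factor four has an analogue in exact support recovery [18], where noise lowers a true coordinate while raising a false one.

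### 1.2 Contributions

- Theorem 1 gives uniform recovery with leading constant $8/\mathcal I$. Compared with [1] on the sphere, it removes the conditions on sub-Gaussian tails, separated jumps and target mismatch. It needs no scaling factor $T$, has no dependence on $n$, and tolerates adversarial corruptions.
- Theorem 2 is a matching strong converse for each link with $0<\mathcal I<\infty$.
- Theorem 3 gives the exact constant for generalized Lasso on the sphere. It also gives explicit bounds for signals of unknown norm, which cover the dithered models of [1].
- Theorem 4, the main tool, bounds product processes with discontinuous factors and keeps the Gaussian leading constant.

### 1.3 Notation

The norm $\|\cdot\|$ is Euclidean and $\operatorname{dist}(u,x)=\min\{\|u-x\|,\|u+x\|\}$. For a unit vector $w$, $P_w$ is the projection onto $w^\perp$. The metric entropy $\mathscr H(\mathcal S,s)$ is the logarithm of the smallest size of an $s$-net contained in $\mathcal S$. We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm and $a\wedge b=\min\{a,b\}$. The variables $g,g'$ are independent standard normals, independent of $f$. We put $Y=f(g)$ and $g_\rho=\rho g+\sqrt{1-\rho^2}\,g'$.

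## 2 Main Results

**Definition 1.** For $\phi\in C_c^1(\mathbb R^2)$ let
$$\kappa(\phi)=\mathbb E[g\phi(g,Y)-\partial_1\phi(g,Y)],\qquad \sigma(\phi)=\|\phi(g,Y)\|_{L^2}.$$
The *Fisher information* of the link is $\mathcal I=\sup\{\kappa(\phi)^2:\sigma(\phi)\le1\}\in[0,\infty]$.

We have $\mathcal I=0$ exactly when $Y$ is independent of $g$ (Lemma 5). Familiar formulas for $\mathcal I$ appear in Section 2.3.

### 2.1 Problem Setup

**Assumption 1.** The pairs $(a_i,f_i)_{i=1}^m$ are i.i.d. copies of $(a,f)$, where $a\sim\mathcal N(0,I_n)$ and $f$ is an independent, jointly measurable random function. Signals lie in $\mathcal K=G(\mathbb B_2^k(r))$, where $G$ is $L$-Lipschitz and $Lr\ge1$. We write $y=f(Ax^*)$ for the observations.

Define $\eta$, $H$, $\ell$ and $\mathsf M$ by
$$m\eta^2=k\log\frac{Lr}{\eta}=:H,\qquad \ell=\log\frac1\eta,\qquad \mathsf M(\epsilon)=\frac{k\log(Lr/\epsilon)}{\epsilon^2}.$$
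Note that $H\ge k\ell$. An error of $(b+o(1))\eta$ corresponds to a sample size of $(b^2+o(1))\mathsf M(\epsilon)$ for accuracy $\epsilon$.

All statements are for $\eta\le\eta_0$, and $o(1)$ refers to $\eta\to0$. The number $\eta_0$, the constants $C$, and all $O(\cdot)$ and $o(\cdot)$ terms may depend on the law of $f$ and on explicitly fixed constants. They never depend on $k,n,L,r,G$ or $x^*$.

**The decoder.** Suppose $\mathcal K\subset\mathbb S^{n-1}$ and put $\bar{\mathcal K}=\mathcal K\cup(-\mathcal K)$. Fix a sequence $(\phi_j)$ that is $C^1$-dense among the functions in $C_c^1(\mathbb R^2)$ with $|\phi|\le1$ and $\|\nabla\phi\|\le1$. Let $\phi_j^\circ(t,y)=\phi_j(t,y)-\mathbb E\phi_j(g,y)$. For $w\in\bar{\mathcal K}$ define
$$v(w,z)=\frac{P_wz}{\|P_wz\|},\qquad \mathcal V_w=\{v(w,z):z\in\bar{\mathcal K},\ \|P_wz\|\ge\eta/\ell\},$$
and $\hat\sigma_j(w)^2=\frac1m\sum_i\phi_j(a_i^\top w,y_i)^2$. We say that $w$ *passes* if, for all $j\le\ell$ and $v\in\mathcal V_w$,
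$$\Big|\frac1m\sum_i\phi_j^\circ(a_i^\top v,y_i)\Big|\le\sqrt\eta,\tag{2.1}$$
$$\Big|\frac1m\sum_i\phi_j(a_i^\top w,y_i)\,a_i^\top v\Big|\le\big(2\hat\sigma_j(w)+\ell^{-1/4}\big)\eta.\tag{2.2}$$
Both conditions test whether $P_wa$ is independent of $(a^\top w,y)$.

Let $\mathcal C$ be the set of $w$ such that both $w$ and $-w$ pass. Pick any $w_0\in\mathcal C$. The output $\hat x$ is the center of the smallest closed ball containing $\{w\in\mathcal C:\langle w,w_0\rangle>0\}$. If $\mathcal C$ is empty, the output is arbitrary.

### 2.2 Assumptions

Let $\omega_f(t,\beta)=\sup_{|s|\le\beta}|f(t+s)-f(t)|$.

**Assumption 2.** For some fixed $B$ and $\alpha\in(0,1]$, we have $\mathbb E[1\wedge\omega_f(a^\top x,\beta)^2]\le B\beta^\alpha$ for all $x\in\mathcal K$ and $\beta\in(0,1]$.

On the sphere this is a condition on $f$ alone. It holds with $\alpha=1$ for every link allowed in [1, 6], because $g$ falls within $\beta$ of a separated set of jumps with probability $O(\beta)$. It also holds for polynomials, Hölder links of any exponent, and links of bounded variation. Additive noise does not affect it.

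Some regularity is necessary. Let $E$ be a dense $G_\delta$ null set and $f(t)=t\mathbf 1(t\notin E)$, so that $Y=g$ almost surely. If $\mathcal K$ is a great circle, Baire's theorem gives, for almost every $A$, a dense set of signals with $y=0$.

The next assumption is used only in Theorem 3. It follows from [1, Assumptions 2–3].

**Assumption 3.** We have $|f(t)-f(t')|\le B(1+|t-t'|)$. For a fixed $T\neq0$, the residual $\xi_x=f(a^\top x)-Ta^\top x$ satisfies $\|\xi_x\|_{\psi_2}\le B$ for all $x\in\mathcal K$.

### 2.3 Main Theorem and its Implications

**Theorem 1.** *Let Assumptions 1–2 hold with $\mathcal K\subset\mathbb S^{n-1}$ and $\mathcal I\in(0,\infty]$. With probability at least $1-e^{-k\sqrt\ell}$,*
$$\operatorname{dist}(\hat x,x^*)\le\big(\sqrt{8/\mathcal I}+o(1)\big)\eta$$
*holds simultaneously for all $x^*\in\mathcal K$ and all $y$ that differ from $f(Ax^*)$ in at most $\eta m/\ell$ entries.*

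Thus $(8/\mathcal I+o(1))\mathsf M(\epsilon)$ measurements suffice. For every $\epsilon\in(0,1)$, it also follows that $Ck\epsilon^{-2}\log(eLr/\epsilon)$ measurements suffice. The sign of $x^*$ cannot be identified when the link is unknown, since $f(t)$ may be replaced by $f(-t)$.

In the converse, a decoder is any measurable function of $(G,A,y)$. It may depend on the law of $f$.

**Theorem 2.** *Let $f$ satisfy Assumption 2 on the sphere, with $0<\mathcal I<\infty$. Fix $0<b<\sqrt{8/\mathcal I}$ and let $n\ge m^4$. For every decoder there is an $L$-Lipschitz $G:\mathbb B_2^k(r)\to\mathbb S^{n-1}$ such that, without corruptions,*
$$\mathbb P\big(\operatorname{dist}(\hat x,x^*)\le b\eta\ \text{ for all }x^*\in\mathcal K\big)=o(1).$$

We next consider generalized Lasso, $\hat x_{\rm GL}\in\arg\min_{u\in T\mathcal K}\|y-Au\|$, for an arbitrary $\mathcal K$. Put
$$\bar\rho=\sup_{x\in\mathcal K}\|\mathbb E[\xi_xa]\|,\qquad \bar\sigma=\sup_{x\in\mathcal K,\ \|v\|=1}\|\xi_x\,a^\top v\|_{L^2},\qquad \mu=\mathbb E[gY],\qquad \sigma_0=\|Y-\mu g\|_{L^2}.$$
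For $w,z\in\mathcal K$ with $\|z-w\|\ge\eta/\ell$, let $d(w,z)=(z-w)/\|z-w\|$. Let $\hat x_{\rm c}$ be the center of the smallest closed ball containing
$$\mathcal C'=\Big\{w\in\mathcal K:\ \tfrac1m\big|\langle y-TAw,\,Ad(w,z)\rangle\big|\le(2\bar\sigma+\ell^{-1/4})\eta+\bar\rho\ \text{ for all such }z\Big\}.$$

**Theorem 3.** *Under Assumptions 1–3, with probability at least $1-e^{-k\sqrt\ell}$, every $x^*\in\mathcal K$ satisfies*
$$\|\hat x_{\rm GL}-Tx^*\|\le(4\bar\sigma+o(1))\eta+3\bar\rho,\qquad \|T\hat x_{\rm c}-Tx^*\|\le(\sqrt8\,\bar\sigma+o(1))\eta+2\bar\rho.$$
*If $\mathcal K\subset\mathbb S^{n-1}$ and $T=\mu$, the first bound improves to $(4\sigma_0+o(1))\eta$. This is sharp: for fixed $0<b<4\sigma_0$ and $n\ge m^4$, there is an $L$-Lipschitz $G$ with values in $\mathbb S^{n-1}$ for which, with probability $1-o(1)$, some $x^*\in\mathcal K$ has $\|\hat x_{\rm GL}-\mu x^*\|>b\eta$.*

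**Remark 1.** On the sphere, generalized Lasso therefore needs $(16\sigma_0^2/\mu^2+o(1))\mathsf M(\epsilon)$ measurements to estimate $x^*$. Smooth cutoffs of $\phi(t,y)=y-\mu t$ in Definition 1 give $\mathcal I\ge\mu^2/\sigma_0^2$. Hence it needs at least twice the optimal number.

To measure the cost of uniformity we need a non-uniform benchmark. Its upper bound is a standard progressive mixture argument (see [20]), included for completeness.

**Proposition 1.** *Let Assumptions 1–2 hold on the sphere, with $0<\mathcal I<\infty$. If $b>\sqrt{2/\mathcal I}$, a decoder that knows the law of $f$ achieves $\operatorname{dist}(\hat x,x^*)\le b\eta$ with probability $1-o(1)$ for each fixed $x^*$. If $b<\sqrt{2/\mathcal I}$ and $n\ge m^4$, then for every decoder this probability is $o(1)$ for some $G$ and $x^*$.*

So uniformity multiplies the worst-case sample complexity by exactly four. We now specialize the results, with calculations in Appendix D.

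**(A) Single index models with additive noise.** Let $f(t)=F(t)+\nu z$, where $F$ is Lipschitz or polynomial and is not constant. Let $z$ have a positive $C^1$ density $p$ with $J=\int (p')^2/p<\infty$.

**Corollary 1.** *The worst-case uniform sample complexity on the sphere is $\big(\frac{8\nu^2}{J\,\mathbb E F'(g)^2}+o(1)\big)\mathsf M(\epsilon)$.*

The table lists the coefficient of $\mathsf M(\epsilon)$ in four cases.

| $F(t)$ | Noise $z$ | Optimal | Generalized Lasso |
|---|---|---|---|
| $t$ | standard Gaussian | $8\nu^2$ | $16\nu^2$ |
| $\max\{t,0\}$ | standard Gaussian | $16\nu^2$ | $16+64\nu^2$ |
| $\lvert t\rvert$ | standard Gaussian | $8\nu^2$ | not applicable, as $\mu=0$ |
| $t$ | standard Cauchy | $16\nu^2$ | not covered by [1] |

**(B) 1-bit GCS.** Let $f(t)=\operatorname{sign}(t+z)$ and $\pi(t)=\mathbb P(f(t)=1)$.

**Corollary 2.** *If $\pi$ is $C^1$ with values in $(0,1)$, then Theorems 1–2 apply with $\mathcal I=\mathbb E\frac{\pi'(g)^2}{\pi(g)(1-\pi(g))}$ whenever this is finite. If $z=0$, then $\mathcal I=\infty$, and the same decoder needs only $o(\mathsf M(\epsilon))$ measurements.*

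**(C) Quantized GCS with dithering.** Here the signals need not have unit norm.

**Corollary 3.** *For the uniform quantizer of resolution $\delta$ with dither uniform on $[-\delta/2,\delta/2]$, the decoder $\hat x_{\rm c}$ recovers all $x^*$ to accuracy $\epsilon$ from $(2\delta^2+o(1))\mathsf M(\epsilon)$ measurements. For 1-bit measurements with dither uniform on $[-\lambda,\lambda]$, where $\mathcal K\subset\mathbb B_2^n(R)$ and $\lambda\ge\max\{1,2R\sqrt{\log m}\}$, all $\lambda^{-1}x^*$ are recovered to accuracy $\epsilon$ from $(8+o(1))\mathsf M(\epsilon)$ measurements.*

## 3 Proof Sketch

### 3.1 Bounding the Product Process

For $p=(x,w,v)$ let $X_p=\phi(a^\top w,f(a^\top x))\,a^\top v$. Write $\bar X_p$ for its sample mean and $\Delta(p)=\bar X_p-\mathbb EX_p$. The distance between two tuples is the largest distance between their components.

**Theorem 4.** *Let Assumptions 1–2 hold and fix $q,C_1\ge1$. Suppose that $\mathcal T\subset\mathcal K\times\mathbb R^n\times\mathbb S^{n-1}$ and a measurable $\phi:\mathbb R^2\to\mathbb R$ satisfy:*

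- **(A1)** *$\mathscr H(\mathcal T,s)\le qk\log\frac{C_1Lr\ell}{\eta s}$ for $0<s\le1$.*
- **(A2)** *$\|\phi(a^\top w,f(a^\top x))\|_{\psi_2}\le C_1$ on $\mathcal T$, and for all real $s,s',t,t'$,*
$$|\phi(s,f(t))-\phi(s',f(t'))|\le C_1\big(|s-s'|+|t-t'|+(1\wedge|f(t)-f(t')|)\big).$$

*Then, with probability at least $1-e^{-2k\sqrt\ell}$, all $p,p'\in\mathcal T$ satisfy*
$$|\Delta(p)|\le\big(\sqrt{2q}\,\|X_p\|_{L^2}+C\ell^{-1/2}\big)\eta,\tag{3.1}$$
$$|\Delta(p)-\Delta(p')|\le C\ell^{-1/2}\eta\quad\text{if }\|p-p'\|\le e^{-\sqrt\ell}.\tag{3.2}$$
*The same holds with the factor $a^\top v$ replaced by $1$. Here $C$ and $\eta_0$ depend only on $q,C_1,B,\alpha$, and $\mathcal K$ may be any set on which Assumption 2 holds.*

The proof uses two nets. A fine net handles the discontinuities, and a coarse net determines the leading constant.

### 3.2 The Constant Eight

Condition (2.2) at the true signal involves pairs of points of $\mathcal K$, so (3.1) with $q=2$ gives its threshold. Two nearby members of $\mathcal C$ see almost the same fluctuation, by (3.2). Subtracting their tests cancels it and bounds their distance by $(4/\sqrt{\mathcal I}+o(1))\eta$. Jung's theorem then gains a factor $\sqrt2$.

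For the converse, we place about $e^H$ signals at distance $\theta$ from a common point. An adversary who sees the ensemble can select a signal whose noise cancels half of its displacement, provided $m\mathcal I\theta^2/8<H$. Under the same condition, the remaining half is too weak to identify that signal.

## 4 Conclusion

For links with an averaged modulus of continuity, the Fisher information determines the worst-case cost of uniform recovery on the sphere. The order $k\epsilon^{-2}\log(Lr/\epsilon)$ is exact when $0<\mathcal I<\infty$, with constant $8/\mathcal I$, and it can be beaten when $\mathcal I=\infty$.

The constants are asymptotic in the accuracy, and the converses assume $n\ge m^4$. Like exact generalized Lasso over $\mathcal K$, our decoder is not claimed to be computationally efficient. We have not determined the exact rate when $\mathcal I=\infty$, or the optimal constant off the sphere.

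# Supplementary Material

## A Technical Lemmas

We use the following classical facts.

- **Jung's theorem** [21]. A subset of $\mathbb R^n$ of diameter $D$ lies in a closed ball of radius $D/\sqrt2$.
- **Log-Sobolev inequality** [22]. If $\Lambda\ge0$ is locally absolutely continuous and $\mathbb E\Lambda(g)=1$, then $\mathbb E[\Lambda(g)\log\Lambda(g)]\le\frac12\mathbb E[\Lambda'(g)^2/\Lambda(g)]$.
- **Gaussian concentration** [23]. For fixed $z$, $\mathbb P(\|Az\|>(\sqrt m+t)\|z\|)\le e^{-t^2/2}$.

**Lemma 1.** *Let $X$ be centered, with $\mathbb EX^2\le\varsigma^2$ and $\mathbb Ee^{|X|/K}\le2$. Then $\log\mathbb Ee^{tX}\le t^2\varsigma^2/2+|tK|^3$ for $|t|K\le1$. For $0<h\le1$, the mean $\bar X$ of $m$ independent copies satisfies*
$$\mathbb P\big(|\bar X|>\varsigma\sqrt{2h}+2Kh^{2/3}\big)\le2e^{-mh}.$$

*Proof.* In the exponential series, the terms of degree at least three contribute at most $|tK|^3(\mathbb Ee^{|X|/K}-1)$. Chernoff's bound then gives $\mathbb P(\bar X>h/t+t\varsigma^2/2+t^2K^3)\le e^{-mh}$. Take $t=\min\{\sqrt{2h}/\varsigma,\ h^{1/3}/K\}$, and repeat for $-X$. ∎

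**Lemma 2.** *The image of a subset of $\bar{\mathcal K}^q$ under a $(6\ell/\eta)$-Lipschitz map satisfies (A1) with $C_1=72$. The maps $v(w,z)$ and $d(w,z)$ are $(6\ell/\eta)$-Lipschitz on the pairs used in Section 2.*

*Proof.* The volume bound gives $\mathscr H(\bar{\mathcal K},s)\le k\log(6Lr/s)$ for $s\le1$. Passing to a subset costs a factor two in the radius. For the second claim, $(w,z)\mapsto P_wz$ is 3-Lipschitz on unit vectors, and $\big\|\frac u{\|u\|}-\frac{u'}{\|u'\|}\big\|\le2\|u-u'\|/\|u\|$. ∎

**Lemma 3.** *If Assumption 2 holds at $x$ and $\|x-x'\|\le s\le1$, then*
$$\mathbb E[1\wedge|f(a^\top x)-f(a^\top x')|^2]\le(B+1)s^{\alpha/2}.$$
*Under (A2), $\|X_p-X_{p'}\|_{L^2}\le Cs^{\alpha/8}$ whenever $\|p-p'\|\le s$.*

*Proof.* Use Assumption 2 with $\beta=\sqrt s$, together with $\mathbb P(|a^\top(x-x')|>\sqrt s)\le s$. It follows that each of the two factors of $X_p$ changes by at most $Cs^{\alpha/8}$ in $L^4$. Both factors are bounded in $L^4$, so Hölder's inequality applies. ∎

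**Lemma 4.** *Let $\phi\in C_c^1(\mathbb R^2)$, let $x,w$ be unit vectors with $\rho=\langle x,w\rangle$, and let $v\perp w$. Then*
$$\mathbb E[\phi(a^\top w,f(a^\top x))\,a^\top v]=\kappa_\rho\langle x-w,v\rangle,$$
*where $\kappa_\rho=\mathbb E[g\phi(g_\rho,Y)-\rho\,\partial_1\phi(g_\rho,Y)]$ tends to $\kappa(\phi)$ as $\rho\to1$.*

*Proof.* Write $a=gx+P_xa$. Gaussian integration by parts in $P_xa$ gives $\mathbb E[\phi\,a]=\mathbb E[g\phi]x+\mathbb E[\partial_1\phi](w-\rho x)$. Take the inner product with $v$. The limit follows by dominated convergence. ∎

**Lemma 5.** *Suppose $\mathcal I<\infty$.*

*(i) There is a function $S$ with $\mathbb ES(g,Y)^2=\mathcal I$ and $\kappa(\phi)=\mathbb E[\phi(g,Y)S(g,Y)]$ for all $\phi\in C_c^1$. For almost every value $y$ of $Y$, the conditional law of $g$ has a locally absolutely continuous density $q_y$ with respect to $\mathcal N(0,1)$, and $q_y'=S(\cdot,y)q_y$. Moreover, $\mathcal I=0$ if and only if $g$ and $Y$ are independent.*

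*(ii) Let $c^2+\theta^2=1$, let $g_0,h$ be independent standard normals independent of $f$, and let $y=f(cg_0+\theta h)$. Let $P$ be the law of $(g_0,h,y)$. Let $\bar P$ be the law obtained by replacing the coordinate $h$ by an independent standard normal. Then $\mathrm{KL}(P\|\bar P)\le\theta^2\mathcal I/2$.*

*Proof.* (i) The Riesz representation theorem gives $S$, since $C_c^1$ is dense in $L^2$ of the law of $(g,Y)$. Let $p_0$ be the standard normal density and $\nu_y$ the conditional law of $g$. Test with $\phi(t,y)=\chi(t)\tilde\chi(y)/p_0(t)$, taking $\chi$ in a countable dense family. For almost every $y$ we obtain
$$-\int\chi'\,\frac{d\nu_y}{p_0}=\int\chi\,S(\cdot,y)\,\frac{d\nu_y}{p_0}\qquad\text{for all }\chi\in C_c^1(\mathbb R).$$
The distributional derivative of $\nu_y/p_0$ is thus a locally finite measure, so $\nu_y/p_0$ is a function $q_y$. The identity now says $q_y'=Sq_y$, which is locally integrable. If $\mathcal I=0$, then $q_y$ is constant. Conversely, independence gives $\kappa\equiv0$ by Stein's identity.

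(ii) Given $y$, the pair $(g_0,h)$ has density $q_y(cg_0+\theta h)$ with respect to $\mathcal N(0,I_2)$. Given $(g_0,y)$, the density of $h$ with respect to $\mathcal N(0,1)$ therefore has logarithmic derivative $\theta S(cg_0+\theta h,y)$. Apply the log-Sobolev inequality and average over $(g_0,y)$. ∎

## B Proofs of Main Results

### B.1 Proof of Theorem 1

Let $\mathcal T=\{(x,w,v):x\in\mathcal K,\ w\in\bar{\mathcal K},\ v\in\mathcal V_w\}$. For each $j\le\ell$ we apply Theorem 4:

- to $\phi_j$ on the two subsets $\{w=x\}$ and $\{w=-x\}$ of $\mathcal T$, with $q=2$;
- to $\phi_j$ on $\mathcal T$, and with factor $1$ to $\phi_j^2$ on $\mathcal T$, with $q=3$;
- with factor $1$ to $\phi_j^\circ$ and to $\chi(t)=(|t|-3\sqrt\ell)_+$ on $\{(x,v,v):(x,w,v)\in\mathcal T\}$, with $q=3$.

Lemma 2 gives (A1), and (A2) holds with an absolute constant. The total failure probability is at most $C\ell e^{-2k\sqrt\ell}\le e^{-k\sqrt\ell}$. The rest of the proof is deterministic and uniform in $x=x^*$.

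**(1) Corruptions.** Changing the observations on a set $E$ with $|E|\le\eta m/\ell$ changes $\hat\sigma_j^2$ and the average in (2.1) by $O(\eta)$. Since $\|\chi(g)\|_{L^2}\le\eta^2$, (3.1) shows that the average in (2.2) changes by at most
$$\frac2m\sum_{i\in E}|a_i^\top v|\le\frac{6\eta}{\sqrt\ell}+\frac2m\sum_i\chi(a_i^\top v)\le\frac{C\eta}{\sqrt\ell}.$$
These changes are absorbed by the error terms below.

**(2) The true signal passes.** Let $w=\pm x$ and $v\in\mathcal V_w$. Then $a^\top v$ is independent of $(a^\top x,f)$, so both test statistics have mean zero. The left side of (2.1) is therefore $O(\eta)$. Also
$$\|X_p\|_{L^2}=\|\phi_j(\pm g,Y)\|_{L^2}\le\hat\sigma_j(w)+C\sqrt\eta.$$
By (3.1) with $q=2$, the left side of (2.2) is at most $(2\hat\sigma_j(w)+C\ell^{-1/2})\eta$. Hence $\pm x\in\mathcal C$.

**(3) Distant points fail.** The function $E_j(\rho)=\mathbb E\phi_j^\circ(g_\rho,Y)$ is continuous in $\rho$. Suppose that all $E_j$ vanish at some $\rho>0$. By density, $g_\rho$ is independent of $Y$. Thus, for all $s,t$,
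$$e^{-s^2(1-\rho^2)/2}\,\mathbb Ee^{is\rho g+itY}=e^{-s^2/2}\,\mathbb Ee^{itY}.$$
This makes $g$ independent of $Y$, which contradicts $\mathcal I>0$.

By compactness, for each $\rho_0>0$ there are $j_0$ and $c_0>0$ such that $\max_{j\le j_0}|E_j|\ge c_0$ on $[\rho_0,1]$. If $\|P_wx\|\ge\rho_0$, then $v=v(w,x)$ lies in $\mathcal V_w$ and $\langle v,x\rangle=\|P_wx\|$. So $w$ violates (2.1) once $\eta$ is small.

Therefore every point of $\mathcal C_+=\{w\in\mathcal C:\langle w,x\rangle>0\}$ is within $o(1)$ of $x$, and $\mathcal C=\mathcal C_+\cup(-\mathcal C_+)$. The set used by the decoder is $\mathcal C_+$ or $-\mathcal C_+$.

**(4) The diameter of $\mathcal C_+$.** Fix $j$ with $\kappa:=\kappa(\phi_j)\ne0$, and put $\sigma=\sigma(\phi_j)$. By (3), $\hat\sigma_j(w)=\sigma+o(1)$ for each $w\in\mathcal C_+$ with $\mathcal V_w\neq\emptyset$.

If $w\in\mathcal C_+$ and $\|P_wx\|\ge\eta/\ell$, apply (2.2) with $v=v(w,x)$. Lemma 4 and (3.1) give $(|\kappa|-o(1))\|P_wx\|\le C\eta$. Hence $\|w-x\|=O(\eta)$ throughout $\mathcal C_+$.

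Now take $w,w'\in\mathcal C_+$ with $\|w-w'\|\ge2\eta/\ell$, and put $d=(w'-w)/\|w'-w\|$. The vectors $v=v(w,w')\in\mathcal V_w$ and $v'=v(w',-w)\in\mathcal V_{w'}$ are the normalizations of $P_wd$ and $P_{w'}d$. Both equal $d+O(\eta)$, because $|\langle d,w\rangle|=|\langle d,w'\rangle|=\|w-w'\|/2$. For $p=(x,w,v)$ and $p'=(x,w',v')$, Lemma 4 gives
$$\mathbb EX_p-\mathbb EX_{p'}=\kappa\langle x-w,d\rangle-\kappa\langle x-w',d\rangle+o(\eta)=\kappa\|w-w'\|+o(\eta).$$
By (3.2), the left side equals $\bar X_p-\bar X_{p'}+o(\eta)$. By (2.2), its absolute value is at most $(4\sigma+o(1))\eta$. Thus
$$\operatorname{diam}\mathcal C_+\le\big(4\sigma(\phi_j)/|\kappa(\phi_j)|+o(1)\big)\eta$$
for every fixed $j$ with $\kappa(\phi_j)\neq0$. By density and homogeneity, the infimum of $\sigma(\phi_j)/|\kappa(\phi_j)|$ is $\mathcal I^{-1/2}$. Since $x\in\mathcal C_+$, Jung's theorem completes the proof. ∎

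### B.2 Proof of Theorem 2

We first prove a converse for list decoding. Part (b) is used only in Proposition 1.

**Lemma 6.** *Let $f$ be as in Theorem 2, and fix $b_1>0$ and $M\in\mathbb N$. Put $\theta=b_1\eta$ and $c=\sqrt{1-\theta^2}$, and let $\log N=(1+o(1))H$. Let $g_0,h_1,\dots,h_N$ be independent $\mathcal N(0,I_m)$ vectors, independent of the links, and let $y^j=f(cg_0+\theta h_j)$. Consider any rule that maps $(g_0,h_1,\dots,h_N,y)$ to a list $\mathcal L(y)$ of at most $M$ indices. Uniformly over such rules:*

*(a) if $b_1^2<8/\mathcal I$, then $\mathbb P(j\in\mathcal L(y^j)\text{ for all }j)=o(1)$;*

*(b) if $b_1^2<2/\mathcal I$, then $\frac1N\sum_j\mathbb P(j\in\mathcal L(y^j))=o(1)$.*

*Proof.* Put $\lambda=1/2$ in (a) and $\lambda=0$ in (b). In both cases
$$D:=(1-\lambda)^2b_1^2\mathcal I/2<1,\qquad \lambda^2b_1^2\mathcal I/2\le D.$$
Set $t_*=(1+D)H/2$ and $\Phi(u)=u\log u-u+1$.

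Fix a small $\gamma>0$. Choose $\phi\in C_c^1(\mathbb R^2)$ within $\gamma$ of $S$ in $L^2$, and an odd $\tau\in C_c^1(\mathbb R)$ with $\|\tau(g)-g\|_{L^2}\le\gamma$. Write $\approx$ for equality up to a factor $1+O(\gamma)+o(1)$. Constants multiplying $\gamma$ depend only on $\mathcal I$ and $b_1$; other constants may depend on $\gamma$. We have $\sigma(\phi)^2\approx\kappa(\phi)\approx\mathcal I$ and $\mathbb E\tau(g)^2\approx\mathbb E[g\tau(g)]\approx1$.

**Step 1. Planting an unfavorable signal.** For a single measurement, with scalar variables $(g_0,h,y)$ as in Lemma 5(ii), define
$$\zeta=\phi(g_0,f(g_0)),\qquad U=1-\lambda\theta\,\zeta\,\tau(h).$$
Then $U=1+O(\theta)$, $\mathbb E[U\mid g_0,f]=1$, and
$$\mathbb E[U\log U]=\mathbb E\Phi(U)\approx\lambda^2\theta^2\mathcal I/2.\tag{B.1}$$
Let $R_j$ be the product of these factors over the $m$ measurements, computed with $h_j$. Let $\mathbb Q_j$ have density $R_j$ with respect to $\mathbb P$.

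Under $\mathbb Q_1$, $\log R_1$ is an i.i.d. sum with mean at most $(D+O(\gamma)+o(1))H$ and variance $O(H)$. Hence $\mathbb Q_1(\log R_1>t_*)=o(1)$. Under $\mathbb P$, given $g_0$ and the links, the $R_j$ are i.i.d. with mean one. Truncating them at $e^{t_*}$ gives
$$\mathbb E\Big|\frac1N\sum_jR_j-1\Big|\le\sqrt{e^{t_*}/N}+2\,\mathbb Q_1(\log R_1>t_*)=o(1).$$
So $\frac1N\sum_j\mathbb Q_j$ is within $o(1)$ of $\mathbb P$ in total variation. In case (b), $\mathbb Q_j=\mathbb P$. In both cases it suffices to bound
$$p_*=\frac1N\sum_j\mathbb Q_j\big(j\in\mathcal L(y^j)\big).$$

**Step 2. The information left after planting.** Let $Q$ be the law of $(g_0,h,y)$ after tilting by $U$, and let $\Lambda=dP/d\bar P$. Then $dQ/d\bar P=\Lambda u$, where
$$u=1-\lambda\theta\,\tau(h)\bar\zeta,\qquad \bar\zeta=\mathbb E[\zeta\mid g_0,h,y].$$
We take a version of $\bar\zeta$ that is bounded everywhere. We will integrate against $\bar P$ the identity
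$$\Phi(\Lambda u)=\Lambda\Phi(u)+u\Phi(\Lambda)+(u-1)(\Lambda-1).\tag{B.2}$$
By Jensen's inequality, the first term contributes at most the quantity in (B.1). By Lemma 5(ii), the second contributes at most $(1+O(\theta))\theta^2\mathcal I/2$.

For the third term, put $Z=\tau(h)\phi(g_0,y)$ and $Z'=\tau(h)\bar\zeta-Z$. The variable $Z'$ is bounded, and Jensen's inequality and Lemma 3 give $\mathbb E_PZ'^2=o(1)$. Also
$$\Lambda-1=2\sqrt\Lambda(\sqrt\Lambda-1)-(\sqrt\Lambda-1)^2,\qquad \mathbb E_{\bar P}(\sqrt\Lambda-1)^2\le\mathrm{KL}(P\|\bar P)=O(\theta^2).$$
By Cauchy–Schwarz, $\mathbb E_{\bar P}[Z'(\Lambda-1)]=o(\theta)$.

Next, $\mathbb E_{\bar P}Z=0$. Rotate the two Gaussian variables and differentiate at $\theta=0$ to obtain
$$\mathbb E_PZ=\mathbb E[\tau(\theta g+cg')\,\phi(cg-\theta g',Y)]=\theta\,\kappa(\phi)\,\mathbb E[g\tau(g)]+o(\theta)\approx\theta\mathcal I.$$
Thus the third term in (B.2) contributes $\approx-\lambda\theta^2\mathcal I$. Since $\lambda^2/2+1/2-\lambda=(1-\lambda)^2/2$, we conclude that
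$$m\,\mathrm{KL}(Q\|\bar P)\le(D+O(\gamma)+o(1))H.\tag{B.3}$$

**Step 3. The likelihood ratio rarely exceeds its mean by much.** Let $\Xi=\log(dQ^m/d\bar P^m)$. We have
$$\mathbb E_QZ=\mathbb E_PZ-\lambda\theta\,\mathbb E_P[Z(Z+Z')]\approx(1-\lambda)\theta\mathcal I,\qquad \mathbb E_{\bar P}Z^2\approx\mathcal I.$$
Consider the event that the sample mean of $Z$ exceeds $(1-\gamma)\mathbb E_QZ$. Its $Q^m$-probability is $1-o(1)$ by Chebyshev's inequality, since $m\theta^2\to\infty$. By Lemma 1, its $\bar P^m$-probability is at most $e^{-(D-C\gamma)H}$. A change of measure on this event gives
$$Q^m\big(\Xi>(D-2C\gamma)H\big)=1-o(1).$$
The negative part of a log-likelihood ratio has mean at most one. Hence
$$\mathbb E_{Q^m}\Xi\ge(D-2C\gamma-o(1))H+\tfrac{1-D}2H\,Q^m(\Xi>t_*)-1.$$
Comparing with (B.3) yields $Q^m(\Xi>t_*)\le O(\gamma)+o(1)$.

**Step 4. Counting.** Take the reference law under which the rows of $(g_0,y)$ are i.i.d. with their marginal from $P$, and all $h_l$ are independent standard Gaussian vectors. It does not depend on $j$. Under $\mathbb Q_j$, the input of the rule has density $e^{\Xi}$ with respect to this law, with $\Xi$ evaluated at $(g_0,h_j,y)$. Therefore
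$$p_*\le Q^m(\Xi>t_*)+Me^{t_*}/N\le O(\gamma)+o(1).$$
Since $\gamma$ was arbitrary, the lemma follows. ∎

We now deduce Theorem 2. Fix $b_1\in(b,\sqrt{8/\mathcal I})$, and put $\theta=b_1\eta$ and $c=\sqrt{1-\theta^2}$.

**(1) The generative models.** By the volume bound, $\mathbb B_2^k(r)$ contains $N=\lceil(Lr/(6\theta))^k\rceil$ points $z_j$ at mutual distances at least $6\theta/L$. Note that $\log N=(1+o(1))H$. Given unit vectors $V=(v_1,\dots,v_N)$ orthogonal to the coordinate vectors $e_1,e_2$, define
$$\Gamma_j(t)=ce_1+\theta\min\{t,1\}\,v_j+\theta\min\{2,3-t\}\,e_2,\qquad 0\le t\le3.\tag{B.4}$$
These paths have speed $\theta$ and a common starting point, and they end at $x_j=ce_1+\theta v_j$.

Send $z$ to $\Gamma_j(3-L\|z-z_j\|/\theta)$ if $\|z-z_j\|\le3\theta/L$, and to the common starting point otherwise. This map is $L$-Lipschitz, and its values have norm in $[1,1+O(\theta^2)]$. Normalization is 1-Lipschitz outside the open unit ball. We obtain an $L$-Lipschitz map $G_V$ into the sphere with $G_V(z_j)=x_j$.

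Draw the $v_j$ independently and uniformly from the unit sphere of $\{e_1,e_2\}^\perp$, a space of dimension $n'=n-2$. With probability at least $1-2N^2e^{-n'\eta^2/2}=1-o(1)$,
$$|\langle v_j,v_l\rangle|\le\eta\quad\text{for all }j\neq l.\tag{B.5}$$
On this event, if $M'$ of the $x_j$ lie in a ball of radius $b\eta$, their variance about their mean gives $b^2\eta^2\ge(1-1/M')(1-\eta)\theta^2$. Since $b<b_1$, there is a constant $M$ such that every $u$ satisfies $\operatorname{dist}(u,x_j)\le b\eta$ for at most $M$ indices $j$.

**(2) Reduction to Lemma 6.** Let $A'$ consist of the last $n'$ columns of $A$, and put $g_0=Ae_1$ and $h_j=Av_j$. The observation of $x_j$ is $f(cg_0+\theta h_j)$.

By the Gaussian singular value bound [23, Theorem 4.6.1], $\Sigma=A'A'^\top/n'$ satisfies $\|\Sigma-I_m\|\le C\sqrt{m/n'}=O(m^{-3/2})$ with probability $1-o(1)$. Given such an $A'$, the $h_j$ are i.i.d. with density proportional to
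$$\big(1-h^\top\Sigma^{-1}h/n'\big)_+^{(n'-m-2)/2}.$$
On the ball $\|h\|\le2\sqrt m$ this equals $(1+o(1))e^{-\|h\|^2/2}$. The ball has probability $1-o(1)$, because $h^\top\Sigma^{-1}h$ has mean $m$ and variance at most $2m$. Hence the law of $h_j$ is a mixture that gives a fixed weight $1-o(1)$ to the standard Gaussian conditioned on this ball.

Call $j$ *marked* if $h_j$ is drawn from that component. With probability $1-o(1)$, all but $o(N)$ indices are marked. Given $A'$ and the marks, the marked vectors are within total variation distance $Ne^{-m/2}=o(1)$ of independent standard Gaussians.

A rule in Lemma 6 that is given $g_0$ and the marked vectors can therefore simulate the rest of the problem. It draws $A'$, $Ae_2$, the unmarked vectors, and then each $v_j$ given $(A',h_j)$. It runs the decoder and lists the marked $j$ with $\operatorname{dist}(\hat x,x_j)\le b\eta$. If (B.5) fails, it returns the empty list. Lemma 6 applies after conditioning on the auxiliary randomness.

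By part (a), the probability of uniform recovery, averaged over $V$, is $o(1)$. Some $V$ does no better than the average. ∎

### B.3 Proof of Theorem 3

**(1) Upper bounds.** Let $d$ range over the directions $d(x,z)$. Apply Theorem 4 with $q=2$ to $\phi(s,y)=s$ on the triples $(x,d,d)$, and to $\phi(s,y)=y-Ts$ on the triples $(x,x,d)$. Assumption 3 gives (A2), by separating the cases $|f(t)-f(t')|\le1$ and $|f(t)-f(t')|>1$. We obtain, uniformly,
$$\tfrac1m\|Ad\|^2=1+O(\eta),\qquad \tfrac1m\big|\langle f(Ax)-TAx,Ad\rangle\big|\le\bar\rho+\big(2\|\xi_x\,a^\top d\|_{L^2}+C\ell^{-1/2}\big)\eta.\tag{B.6}$$

Write $x=x^*$ and $\hat x_{\rm GL}=Tz$. We may assume $\|z-x\|\ge\eta/\ell$. With $d=d(x,z)$, optimality gives
$$|T|\,\|z-x\|\,\|Ad\|^2\le2|\langle y-TAx,Ad\rangle|,$$
and (B.6) gives the first bound. On the sphere with $T=\mu$ we have $\bar\rho=0$, so $|\langle d,x\rangle|=\|z-x\|/2=O(\eta)$. Then $\|\xi_x\,a^\top d\|_{L^2}=\sigma_0+o(1)$, which gives the improved bound.

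By (B.6), $x\in\mathcal C'$. For $w,w'\in\mathcal C'$ at distance at least $\eta/\ell$, subtract their constraints in the direction $d(w,w')$. This gives
$$(1-O(\eta))\,|T|\,\|w-w'\|\le2(2\bar\sigma+\ell^{-1/4})\eta+2\bar\rho.$$
Jung's theorem yields the second bound.

**(2) Lower bound.** Put $a_*=\sqrt2\,\sigma_0\eta/|\mu|$ and $\theta=\varrho a_*$, where $\varrho\in[1,2)$ is fixed and $2\varrho\sigma_0>b$. Use $G_V$ from (B.4), with a fixed $V$ satisfying (B.5). Define
$$W=\frac{A^\top(f(Ae_1)-\mu Ae_1)}{\mu m},\qquad F_x(z)=\frac{\|f(Ax)-\mu Az\|^2-\|f(Ax)-\mu Ax\|^2}{\mu^2m}.$$
Generalized Lasso minimizes $F_x$ over $\mathcal K$.

All of $\mathcal K$ lies within $O(\eta)$ of $e_1$. Apply (3.2) with $q=3$ to the triples $(x,x,d)$, where $x\in\mathcal K\cup\{e_1\}$ and $d$ is any direction $d(w,z)$. The means vanish, so
$$\tfrac1m\langle f(Ax)-\mu Ax,Ad\rangle=\mu\langle W,d\rangle+o(\eta).$$
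Every difference of two points of $\mathcal K$ is a sum of at most two such differences with lengths in $[\eta/\ell,C\eta]$. Together with (B.6), this shows that
$$F_x(z)\ge\|z-x\|^2-2\langle W,z-x\rangle-o(\eta^2),$$
with equality up to $o(\eta^2)$ when $\|z-x\|\ge\eta/\ell$.

Given $Ae_1$ and the links, $P_{e_1}W$ is an isotropic centered Gaussian vector. With probability $1-o(1)$, its coordinate variance is $(1+o(1))\sigma_0^2/(\mu^2m)$. The maximum of $N$ standard jointly Gaussian variables with correlations at most $\eta$ is $(1+o(1))\sqrt{2\log N}$ in probability, by the Sudakov–Fernique inequality and Gaussian concentration [23]. Thus, with probability $1-o(1)$,
$$\max_j\langle W,v_j\rangle=(1+o(1))a_*,\qquad \min_j\langle W,v_j\rangle=-(1+o(1))a_*.$$
Chebyshev's inequality also gives $\langle W,e_1\rangle=o(\eta)$ and $\langle W,e_2\rangle=o(\eta)$ with probability $1-o(1)$.

Let $j$ attain the minimum, let $l$ attain the maximum, and take $x^*=x_j$. Normalizing the paths (B.4) changes the following estimates by only $o(\eta^2)$.

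- At $z=x_l$, we have $F_{x^*}(z)=2\theta(\theta-2a_*)+o(\eta^2)$, which is negative and of order $\eta^2$.
- On $\Gamma_j([1,3])$, the difference from $x^*$ is a multiple of $e_2$, so $F_{x^*}\ge-o(\eta^2)$.
- On any $\Gamma_i([0,1])$, we have $F_{x^*}\ge4\theta^2-4\theta a_*-o(\eta^2)\ge-o(\eta^2)$.

Every minimizer therefore comes from $\Gamma_i([1,3])$ for some $i\neq j$, and lies at distance at least $(\sqrt2-o(1))\theta$ from $x^*$. Multiplying by $|\mu|$ gives an error of at least $(2\varrho\sigma_0-o(1))\eta>b\eta$. ∎

### B.4 Proof of Theorem 4

Put $s_0=e^{-\sqrt\ell}$ and $s_1=\eta^{16/\alpha}$. Each event below fails with probability at most $Ce^{-3H/\sqrt\ell}$. This suffices because $H/\sqrt\ell\ge k\sqrt\ell$.

**Step 1. Control the linear measurements.** We use the chaining argument of [2]. Let $\mathcal T_j$ be a minimal $2^{-j}s_1$-net of $\mathcal T$. By (A1), $\log|\mathcal T_j|\le C(j+1)H$, and $H=o(m)$.

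By Gaussian concentration and a union bound, $\|Az\|\le2\sqrt{m(j+1)}\,\|z\|$ for every $j\geq0$ and every component $z$ of a point of $\mathcal T_{j+1}-\mathcal T_j$. Let $p'=(x',w',v')$ be the point of $\mathcal T_0$ nearest to $p=(x,w,v)$. Summing over $j$ gives
$$\|A(x-x')\|+\|A(w-w')\|+\|A(v-v')\|\le Cs_1\sqrt m.\tag{B.7}$$
A union bound over $\mathcal T_0$, using Chernoff's bound and (A2), also gives $\|Av'\|\le2\sqrt m$ and $\sum_i\phi(a_i^\top w',f_i(a_i^\top x'))^2\le Cm$.

**Step 2. Control the approximation error of the fine net.** Put $\beta=\sqrt{s_1}$ and $O_i=1\wedge\omega_{f_i}(a_i^\top x',\beta)^2$. Then $\mathbb EO_i\le B\eta^8$, so $\mathbb Ee^{\ell O_i}\le1+B\eta^7$. Hence
$$\mathbb P\Big(\sum_iO_i>C'H/\ell\Big)\le\exp(Bm\eta^7-C'H).$$
For large $C'$ this permits a union bound over $\mathcal T_0$. On the resulting event, for every $p\in\mathcal T$,
$$\sum_i\big(1\wedge|f_i(a_i^\top x)-f_i(a_i^\top x')|^2\big)\le\sum_iO_i+\frac{\|A(x-x')\|^2}{\beta^2}\le\frac{CH}\ell.$$
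By (A2) and (B.7), the vectors of first factors at $p$ and $p'$ differ by at most $C\sqrt{H/\ell}$ in norm. Cauchy–Schwarz gives
$$|\bar X_p-\bar X_{p'}|\le C\sqrt{H/(\ell m)}+Cs_1\le C\eta/\sqrt\ell.$$
Lemma 3 gives $|\mathbb EX_p-\mathbb EX_{p'}|\le C\eta^2$. Thus $|\Delta(p)-\Delta(p')|\le C\eta/\sqrt\ell$.

**Step 3. Control nearby points of the fine net.** Let $p',p''\in\mathcal T_0$ be within distance $3s_0$. The variable $X_{p'}-X_{p''}$ has bounded sub-exponential norm, being a difference of products of sub-Gaussian variables. Its $L^2$ norm is at most $Cs_0^{\alpha/8}$ by Lemma 3. There are at most $e^{CH}$ such pairs. Lemma 1 with $h=C'\eta^2$ gives, for all of them,
$$|\Delta(p')-\Delta(p'')|\le Cs_0^{\alpha/8}\eta+C\eta^{4/3}\le C\eta/\sqrt\ell.$$
Together with Step 2, this proves (3.2).

**Step 4. Control the coarse net.** By (A1), $\mathscr H(\mathcal T,s_0)\le(q+C\ell^{-1/2})H$. Apply Lemma 1 on a minimal $s_0$-net with $h=(q+C'\ell^{-1/2})\eta^2$. This proves (3.1) on the net. It extends to $\mathcal T$ by (3.2) and Lemma 3.

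If $a^\top v$ is replaced by $1$, then $Av$ is replaced by the all-ones vector, and the same steps apply. ∎

## C Proof of Proposition 1

The lower bound follows from the reduction in Section B.2, using Lemma 6(b) and averaging over $V$ and $j$.

For the upper bound, fix a small $\gamma>0$ and write $x=x^*$. Theorem 1, applied to $\lfloor\gamma m\rfloor$ measurements, gives a unit vector $w$ with $\operatorname{dist}(w,x)\le C\eta$. If $(g,Y)$ and $(-g,Y)$ have the same law, we may replace $x$ by $-x$ in the remaining data. Otherwise some bounded Lipschitz function separates the two laws, and its average over a second block of $\lfloor\gamma m\rfloor$ pairs $(a_i^\top w,y_i)$ determines the sign with probability $1-o(1)$. So we condition on $w$ and assume $\|w-x\|\le C\eta$.

Choose $\phi$ with $\kappa(\phi)=1$ and $\sigma(\phi)^2\le1/\mathcal I+\gamma$, and put $\lambda=1/(\sigma(\phi)^2+\gamma)$. For the remaining $m'\geq(1-2\gamma)m$ measurements, let $z_i=\phi(a_i^\top w,y_i)P_wa_i$. By Lemma 4, their mean is $\bar z=P_wx+o(\eta)$. By Lemmas 1 and 3, for $u\perp w$ with $\|u\|=O(\eta)$,
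$$\mathbb Ee^{\lambda\langle z_i-\bar z,u\rangle}\le e^{\lambda\|u\|^2/2}.\tag{C.1}$$

Let $\mathcal U$ be a minimal $(\eta/\ell)$-net of $\{P_wu:u\in\bar{\mathcal K},\ \|u-w\|\le C\eta\}$. Then $\log|\mathcal U|\le(1+o(1))H$, and some $u_*\in\mathcal U$ is within $o(\eta)$ of $\bar z$. Start from weights $p_0(u)=1/|\mathcal U|$. Let $\bar u_i$ be the mean of $\mathcal U$ under the normalized weights $p_{i-1}$, and update
$$p_i(u)=p_{i-1}(u)\exp\Big(\lambda\langle z_i-\bar u_i,u-\bar u_i\rangle-\frac\lambda2\|u-\bar u_i\|^2\Big).$$
By (C.1), the conditional expectation of the total weight grows at each step by at most the weighted mean of $e^{\lambda\langle\bar z-\bar u_i,u-\bar u_i\rangle}$. This factor is $1+O(\eta^4)$, because the linear term averages to zero. Markov's inequality gives $\log p_{m'}(u_*)\le o(H)$ with probability $1-o(1)$.

On the other hand,
$$\log p_{m'}(u_*)=-\log|\mathcal U|+\frac\lambda2\sum_i\|u_*-\bar u_i\|^2+\lambda\sum_i\langle z_i-u_*,u_*-\bar u_i\rangle.$$
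The last sum is a martingale of variance $O(H)$ plus a drift of $o(H)$. By convexity, with probability $1-o(1)$ the average $\bar u$ of the $\bar u_i$ satisfies
$$\|\bar u-u_*\|^2\le(2+o(1))\frac{H}{\lambda m'}.$$
Output $w+\bar u$. Since $x=w+P_wx+O(\eta^2)$, the error is at most $b\eta$ for small $\gamma$. ∎

## D Parameters for Specific Models

**Additive noise.** Integrating by parts in $g$ and then in $z$ gives
$$\kappa(\phi)=\mathbb E[F'(g)\,\partial_2\phi(g,Y)]=\mathbb E[\phi S],\qquad S=-\frac{F'(g)\,p'(z)}{\nu\,p(z)}.$$
Since $S$ is a function of $(g,Y)$, we get $\mathcal I=J\,\mathbb EF'(g)^2/\nu^2$. Here $J=1$ for Gaussian noise and $J=1/2$ for Cauchy noise. For ReLU with Gaussian noise, $\mu=1/2$ and $\sigma_0^2=1/4+\nu^2$.

**1-bit GCS.** Integration by parts gives $\kappa(\phi)=\mathbb E[\pi'(g)(\phi(g,1)-\phi(g,-1))]$. So $S=\pi'/\pi$ when $Y=1$, and $S=-\pi'/(1-\pi)$ when $Y=-1$. For the noiseless sign link, the conditional law of $g$ has no continuous density, so $\mathcal I=\infty$ by Lemma 5(i).

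**Uniform quantizer with dithering.** A jump lies within $\beta$ of a given $t$ with probability at most $2\beta/\delta$, which gives Assumption 2. Given $t$, the output has mean $t$ and takes at most two values, which are $\delta$ apart. So Assumption 3 holds with $T=1$, and $\bar\rho=0$ and $\bar\sigma^2\le\delta^2/4$.

**1-bit GCS with dithering.** Replace $G$ by $G/\lambda$, which is still $L$-Lipschitz. The link becomes $\operatorname{sign}(t+\tau)$ with $\tau$ uniform on $[-1,1]$. It satisfies Assumptions 2–3 with $T=1$ and absolute constants. Given $t$, the residual has second moment at most $1+t^2$, and its mean has absolute value $(|t|-1)_+$. Since $t$ is centered Gaussian with variance at most $1/(4\log m)$, we obtain $\bar\sigma^2\le1+o(1)$ and $\bar\rho\le\|(|t|-1)_+\|_{L^2}\le1/m=o(\eta)$.
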